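# Locally Private Online Quantile Regression in Growing Dimension: Optimal Estimation and Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider inference for a prespecified contrast of $d$ quantile-regression coefficients when each of $n$ users sends one $\varepsilon$-locally private report. Liu and Hu (2026a) proved a central limit theorem for fixed $d$ and $\varepsilon$. For bounded $\varepsilon$, its variance is at least of order $d/(n\varepsilon^2)$. We give a one-pass, one-bit procedure whose variance is of order $1/(n\varepsilon^2)$ for contrasts with bounded influence. Under a Lipschitz conditional density, it is asymptotically normal whenever $d^4=o(n\varepsilon^2)$, and its standard error is known before any data are collected. The fourth power cannot be improved. For $n\varepsilon^2\ge d^{2+c}$, with any fixed $c>0$, we show that the minimax rate for one coefficient is

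$$
\frac1{\sqrt{n\varepsilon^2}}+\frac{d^2}{n\varepsilon^2\,\log\{e+d^4/(n\varepsilon^2)\}} .
$$

The upper bound allows misspecification. The lower bound holds in correctly specified models and for fully interactive protocols. Both extend to every Hölder exponent in $(0,1]$.

## 1 Introduction

Linear quantile regression (QR) describes how covariates move a chosen quantile of a response (Koenker and Bassett, 1978). Often one coefficient is the object of study and many others are included for adjustment. When the records are sensitive, the analyst needs to know what those other coefficients cost in precision.

Under local differential privacy (LDP), each record is randomized by its owner and the server sees only the result. Liu and Hu (2026a) developed online QR in this model. Their channel $\mathsf{CQ}_X(q,s)$ turns one report into an unbiased estimate of

$$
g_\beta(X,Y)=X\{\mathbf 1(Y\le X^\top\beta)-\tau\},
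$$

which drives averaged stochastic approximation. Their main theorem gives a linear representation and a normal limit with covariance $H^{-1}\Omega_\varepsilon H^{-1}$, where $H$ is the QR Hessian and $\Omega_\varepsilon$ is the covariance of a decoded report. Self-normalization then gives intervals for prespecified contrasts. The dimension and the privacy budget are held fixed.

Two difficulties appear when the dimension $d$ grows. Privatizing the whole vector $g_\beta$ multiplies the variance of every contrast by $d$. In addition, the server learns the regression hyperplane only to accuracy $d/\sqrt{n\varepsilon^2}$, and this error enters the residual comparison nonlinearly. We address three questions.

> 1. Can the factor $d$ be removed from the variance of a contrast?
> 2. How fast may $d$ grow before the normal approximation fails?
> 3. Could another private protocol tolerate faster growth?

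Our procedure runs a one-bit recursion on four cohorts. Two runs locate the hyperplane, and two slightly tilted runs find the influence direction of the contrast. Each remaining user privatizes one scalar correction.

Write $N=n\varepsilon^2$, and let $\nu\in(0,1]$ be the Hölder exponent of the conditional density. Liu and Hu assume $\nu=1$. Our contributions are as follows.

1. We obtain a linear representation for the whole coefficient vector with a dimension-explicit remainder (Theorem 1).
2. For a contrast with bounded influence, we prove a central limit theorem with variance of order $1/N$ whenever $d^{2+2/\nu}=o(N)$ (Theorem 2). Every $\mathsf{CQ}_X(q,s)$ design has variance at least of order $d/N$ (Proposition 2).
3. We prove a matching lower bound for fully interactive protocols (Theorem 3). The rate $N^{-1/2}$ is attainable exactly when $d^{2+2/\nu}=O(N)$. Beyond this threshold we determine the minimax rate, including its logarithm, for $N\ge d^{2+c}$ (Corollary 2).

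The closest earlier work, and the sources of the ideas we use, are as follows.

**Online and private quantile regression.** Duchi, Jordan and Wainwright (2018) treat median regression by private stochastic gradients, and our binary randomizer is the scalar case of theirs. Liu and Hu (2026b) combine consecutive cohorts with a one-step correction for many marginal quantiles, without covariates. Without privacy, He et al. (2023) study QR in growing dimension, and Wei et al. (2026) give Gaussian approximations for online QR.

**Functionals under local privacy.** The idea of privatizing only a scalar one-step correction is due to Duchi and Ruan (2018). Their theory for it, like the efficiency theory of Steinberger (2024), keeps the dimension fixed. Duchi and Rogers (2019) prove interactive lower bounds for an entire mean vector. For nonprivate smooth functionals, rates with a parametric term and a dimension-dependent term appear in Koltchinskii and Zhilova (2021).

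**Bias correction.** Imaginary noise was used to cancel real noise in measurement-error models by Stefanski (1989) and Novick and Stefanski (2002). Li, Ma and Wang (2026) use a complex extension for QR with normal measurement error. We apply the device to the non-Gaussian error of a private recursion whose covariance is unknown.

**Lower-bound tools.** We hide a perturbation along an unknown direction, as in statistical-query lower bounds (Diakonikolas, Kane and Stewart, 2017). We also use the variational comparison of Kakade and Ng (2004) and a Hellinger inequality of Jayram (2009). The latter was applied to estimation by Braverman et al. (2016) and to LDP by Joseph et al. (2019).

**Table 1.** Comparison for a contrast with bounded influence and a Lipschitz density.

| | Liu and Hu (2026a) | This paper |
|---|---|---|
| Dimension | fixed | $d^4=o(n\varepsilon^2)$ |
| Privacy budget | fixed | bounded, may tend to zero |
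| Order of the variance | at least $d/(n\varepsilon^2)$ | $1/(n\varepsilon^2)$ |
| Calibration | self-normalization or groups | public standard error |
| Matching lower bound | none | fully interactive |
| Protocol depends on the contrast and on $n$ | no | yes |

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. The appendices contain all proofs.

## 2 Methodology and Local Privacy Mechanism

### 2.1 Preliminaries

The records $O_i=(X_i,Y_i)$ are i.i.d., with $X=(1,W^\top)^\top$, $W\in[-1,1]^p$ and $d=p+1$. Coordinates are indexed by $0,\dots,p$. Fix $\tau\in(0,1)$ and let $m(\beta)=\mathbb E g_\beta(O)$. The coefficient $\beta^\star$ solves $m(\beta^\star)=0$ and lies in a public compact convex set $\mathcal B$. The conditional quantile need not be linear. The target is $\theta=a^\top\beta^\star$ for a public unit vector $a$.

**Definition 1 (Interactive local privacy).** A protocol is interactively $\varepsilon$-LDP if, given records $o_1,\dots,o_n$, its transcript has a density of the form

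$$
\prod_{i=1}^n q_i(z\mid o_i),\qquad e^{-\varepsilon}\le q_i\le e^{\varepsilon},
\tag{1}
$$

with respect to a probability measure that does not depend on the records. The $q_i$ are jointly measurable.

This covers the sequential one-report protocols of Liu and Hu with reports in standard Borel spaces. Take as reference the transcript law when every user holds one fixed record, and let $q_i$ be the likelihood ratio of report $i$. It also covers protocols that query users repeatedly with discrete messages and total budget $\varepsilon$ per user. In that case $q_i$ collects all factors contributed by user $i$.

Write $[t]_c=\max\{-c,\min(t,c)\}$ and $\kappa=\tanh(\varepsilon/2)$. For $|t|\le1$, let $\mathsf{RR}(t)$ be a random sign with mean $\kappa t$. We use the scales

$$
N=n\varepsilon^2,\qquad \delta=\frac d{\sqrt N},\qquad \chi=N\delta^{2+2\nu},\qquad Q=\min(\chi,\delta^{-2\nu}),
$$

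$$
\rho_n=\Big\{\frac{\delta^2}{\log(e+\chi)}\Big\}^{(1+\nu)/2},\qquad
\widetilde\rho_n=\Big\{\frac{\delta^2}{\log(e+Q)}\Big\}^{(1+\nu)/2}.
$$

Since $\chi\delta^{-2\nu}=d^2$, we always have $Q\le d$. When $\nu=1$, $\chi=d^4/N$.

### 2.2 Contrast-Targeted One-Bit Mechanism

The procedure uses two public bounds $L$ and $K$, specified in Section 3.1. Fix $\lambda\in(0,1/5]$ and put $n_0=\lfloor\lambda n\rfloor$ and $n_1=n-4n_0$. Set

$$
\mu=\frac{(4L^5)^{-1/\nu}}{2L^2},\qquad t_0=\frac{4L^3}{\mu},\qquad \eta_t=\frac2{\mu(t+t_0)}.
$$

A *run with tilt $b$* starts at a public $\beta_0\in\mathcal B$ and uses $n_0$ new users. At step $t$ the server draws a uniform coordinate $J_t$. The user returns $Z_t=\mathsf{RR}\{g_{\beta_{t-1},J_t}(O_t)\}$, and the server computes

$$
\widetilde g_t=\frac d\kappa Z_te_{J_t},\qquad
\beta_t=\Pi_{\mathcal B}\{\beta_{t-1}-\eta_t(\widetilde g_t-ba)\}.
\tag{2}
$$

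The output is $\beta_{n_0}$. The tilt moves the root from $\beta^\star$ to approximately $\beta^\star+bH^{-1}a$. A difference of tilted runs therefore estimates $H^{-1}a$ without forming a matrix.

The last cohort uses the entire functions

$$
k(z)=\frac3{8\pi}\Big\{\frac{\sin(z/4)}{z/4}\Big\}^4,\qquad S(z)=\int_0^\infty k(z-t)\,dt.
$$

On the real line, $k$ is a symmetric probability density and $S$ is its distribution function. Let $\ell=(\log Q)/8$. When $\ell\ge1$, let $h=C_1\delta/\sqrt\ell$, where $C_1$ is the public constant fixed in (13).

**Algorithm 1 (Locally private online estimation of a contrast).**

1. Perform two runs with tilt zero, with outputs $\widehat\beta_1$ and $\widehat\beta_2$. Put $\bar\beta=(\widehat\beta_1+\widehat\beta_2)/2$ and $\check\beta=(\widehat\beta_1-\widehat\beta_2)/2$.
2. Let $b=L^{-2}\delta^{1/(1+\nu)}$. Perform runs with tilts $\pm b$, with outputs $\widehat\beta_\pm$. Put $\widehat u=(\widehat\beta_+-\widehat\beta_-)/(2b)$ and $w(x)=[\widehat u^\top x]_{2K}$.
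3. Define $T(x,y)=w(x)\{\mathbf 1(y\le x^\top\bar\beta)-\tau\}$. If $\ell\ge1$, add to $T$ the term

$$
[w(x)]_\ell\left\{\operatorname{Re}S\Big(\frac{x^\top\bar\beta-y}h+\mathrm i\Big[\frac{x^\top\check\beta}h\Big]_\ell\Big)-\mathbf 1(y\le x^\top\bar\beta)\right\}.
\tag{3}
$$

4. Put $A=2K+Q^{1/4}$. Each of the last $n_1$ users sends $Z_i=\mathsf{RR}\{T(O_i)/A\}$. Summing over these users, return

$$
\widehat\theta=a^\top\bar\beta-\frac A{\kappa n_1}\sum_iZ_i,\qquad \sigma_n=\frac A{\kappa\sqrt{n_1}}.
$$

The term (3) reduces bias because $\bar\beta+\mathrm i\check\beta$ combines two independent runs with weights $(1\pm\mathrm i)/2$. These weights sum to one, while their squares sum to zero. The algorithm makes one pass and stores $O(d)$ numbers.

**Proposition 1 (Range and privacy).** For every record, $|T|\le A$. Algorithm 1 is a sequential one-report $\varepsilon$-LDP protocol, whatever the data distribution.

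## 3 Asymptotic Properties

### 3.1 Assumptions and Main Results

Let $F(\cdot\mid x)$ be the conditional distribution function of $Y$.

**Condition 1 (Population regularity).** For some $L\ge1$ and $\nu\in(0,1]$:

(a) $\mathcal B$ has diameter at most $L$ and contains the ball of radius $1/L$ about $\beta^\star$.

(b) $\|v^\top X\|_{L^{6/\nu}}\le L$ for every unit vector $v$.

(c) There is a function $0\le f\le L$ such that, for almost every $x$ and all $t\in\mathbb R$,

$$
D_x(t):=F(x^\top\beta^\star+t\mid x)-F(x^\top\beta^\star\mid x)-f(x)t
\quad\text{satisfies}\quad |D_x(t)|\le L|t|^{1+\nu}.
$$

(d) $H=\mathbb E\{f(X)XX^\top\}\succeq L^{-1}I$.

**Condition 2 (Influence bound).** With $u=H^{-1}a$, we have $|u^\top X|\le K$ almost surely, where $1\le K\le L\sqrt d$.

**Condition 3 (Sampling regime).** We have $0<\varepsilon\le\bar\varepsilon$ for a fixed $\bar\varepsilon<\infty$, $n\ge1/\lambda$, and $N\ge d^2$.

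Every distribution satisfying the population condition of Liu and Hu satisfies Condition 1 with $\nu=1$ and some $L$. Their Lipschitz density gives (c) for small $|t|$, and boundedness of $F$ and $f$ gives it for all other $t$.

Condition 2 holds automatically with $K=L\sqrt d$. It holds with bounded $K$ when $\|H^{-1}a\|_1$ is bounded, as it is for every coordinate in their simulation design. We call this case *bounded influence*.

Let $\mathcal P(L,K)$ be the class of distributions satisfying Conditions 1 and 2. The quantities $d,\varepsilon,K,a$ and the distribution may all vary with $n$. Constants $c,C$ depend only on $(\tau,\nu,L,\bar\varepsilon,\lambda)$. The notation $U=O_p(r)$ is uniform: for each $\gamma>0$, $\Pr(|U|>C_\gamma r)\le\gamma$, where $C_\gamma$ depends only on $\gamma$ and these five quantities.

For an untilted run, write $\xi_t=\widetilde g_t-m(\beta_{t-1})$ and $\Phi_t=\prod_{s=t+1}^{n_0}(I-\eta_sH)$.

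**Theorem 1 (Vector representation).** Under Conditions 1 and 3, the output $\widehat\beta$ of an untilted run satisfies $\mathbb E\|\widehat\beta-\beta^\star\|^2\le C\delta^2$ and

$$
\widehat\beta-\beta^\star=-\sum_{t=1}^{n_0}\eta_t\Phi_t\xi_t+R,\qquad \mathbb E\|R\|\le C\delta^{1+\nu}.
\tag{4}
$$

For unit vectors $v$, the quantity $s_v^2=d\kappa^{-2}\sum_t\eta_t^2\|\Phi_tv\|^2$ is of order $d/N$. If $d^{2+1/\nu}=o(N)$, then $v^\top(\widehat\beta-\beta^\star)/s_v\Rightarrow\mathcal N(0,1)$.

The next theorem is our main upper bound. Let $\mathcal G$ be the $\sigma$-field generated by the four runs.

**Theorem 2 (Contrast representation and CLT).** Under Conditions 1–3,

$$
\widehat\theta-\theta=-\frac A{\kappa n_1}\sum_i\{Z_i-\mathbb E(Z_i\mid\mathcal G)\}+R_n,\qquad
R_n=O_p\Big(\frac{\chi^{1/4}}{\sqrt N}+\widetilde\rho_n\Big).
\tag{5}
$$

Consequently,

$$
\widehat\theta-\theta=O_p\big(K/\sqrt N+\widetilde\rho_n\big).
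\tag{6}
$$

If $\rho_n=o(K/\sqrt N)$, then $\sigma_n\asymp K/\sqrt N$ and, uniformly over $\mathcal P(L,K)$,

$$
(\widehat\theta-\theta)/\sigma_n\Rightarrow\mathcal N(0,1).
\tag{7}
$$

In particular, (7) holds whenever $d^{2+2/\nu}=o(n\varepsilon^2)$.

### 3.2 Online Inference and Variance Comparison

Under the growth condition for (7), the interval

$$
\widehat\theta\pm z_{1-\alpha}\,\sigma_n
$$

has coverage tending to $1-\alpha$ uniformly over $\mathcal P(L,K)$. Here $z_{1-\alpha}$ is the $(1-\alpha)$-quantile of $|\mathcal N(0,1)|$. The length of the interval is public, so no Hessian estimate or self-normalizer is needed.

No choice of grid or block size gives this precision within the original channel family.

**Proposition 2 (Variance of the coordinate-quantized channel).** For every finite design $\mathsf{CQ}_X(q,s)$ of Liu and Hu (2026a),

$$
a^\top H^{-1}\Omega_\varepsilon H^{-1}a\ \ge\ \frac{d\,\|u\|^2}{3e^{\varepsilon}(e^\varepsilon-1)^2}.
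$$

Under Conditions 1 and 3, the right side is at least $cd/\varepsilon^2$.

In fixed dimension the bounds $L$ and $K$ need not be known.

**Corollary 1 (Fixed dimension).** Fix $d$, $\varepsilon$ and $\nu$. There is a version of Algorithm 1 that uses neither $L$ nor $K$ and satisfies

$$
\sqrt n(\widehat\theta-\theta)\Rightarrow\mathcal N\big(0,\ \max(\tau,1-\tau)^2\|u\|_1^2/\kappa^2\big)
$$

for every distribution that obeys Condition 1 with some $L$.

For a slope coordinate and diagonal $H$, the variance under $\mathsf{CQ}_X(2,1)$ is exactly $d$ times this value.

### 3.3 Minimax Rate and Critical Dimension

**Theorem 3 (Lower bound).** Assume Condition 3. Let $a=e_j$ be any coordinate vector. Suppose that $\mathcal B$ has diameter at most $L$ and contains the ball of radius 3 about the origin, and that $L,K\ge L_0$, where $L_0$ depends only on $(\tau,\nu)$.

For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that every estimator $\widetilde\theta$ based on an interactively $\varepsilon$-LDP protocol satisfies

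$$
\sup_{\mathcal P(L,K)}\Pr\big\{|\widetilde\theta-\theta|\ge c_\gamma(N^{-1/2}+\rho_n)\big\}\ge\frac{1-\gamma}2.
$$

Moreover, every interval with coverage at least $1-\alpha$ on $\mathcal P(L,K)$ has length at least $c_\gamma(N^{-1/2}+\rho_n)$ with probability at least $1-2\alpha-\gamma$ under some member of the class.

The proof uses only correctly specified models with independent $\pm1$ covariates.

**Corollary 2 (Exact rate and threshold).** In the setting of Theorem 3, with $L$ fixed, the following hold for minimax rates in probability.

(i) If $K$ is bounded and $N\ge d^{2+c_0}$ for a fixed $c_0>0$, the minimax rate is

$$
\frac1{\sqrt N}+\left\{\frac{d^2}{N\log(e+d^{2+2\nu}/N^\nu)}\right\}^{(1+\nu)/2},
$$

and Algorithm 1 attains it.

(ii) The rate $K/\sqrt N$ is attainable if and only if $\rho_n=O(K/\sqrt N)$. For bounded $K$, this condition is $d^{2+2/\nu}=O(N)$. For $K=L\sqrt d$ and $\nu=1$, it is $d^3/\log^2(ed)=O(N)$.

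For Lipschitz densities there are thus three scales of $n\varepsilon^2$. Consistent estimation of the vector requires $n\varepsilon^2\gg d^2$ (Theorem 1 and Lemma 4). The precision $\sqrt{d/(n\varepsilon^2)}$ of the original theorem becomes attainable at $d^3/\log^2(ed)$. Dimension-free precision becomes attainable at $d^4$.

## 4 Concluding Remarks

A single pass with one bit per user attains the minimax rate for a QR coefficient with bounded influence. Repeated access to the users improves neither this rate nor the critical dimension.

The procedure requires the contrast and the horizon in advance and, in growing dimension, the bounds $L$ and $K$. We have not optimized constants or studied numerical performance. In particular, (3) is active only in very large dimension, where it supplies the logarithm in the rate. For $d^2\le N\le d^{2+o(1)}$, our bounds may differ by the logarithmic ratio $\widetilde\rho_n/\rho_n$. We do not claim that the factor $K$ is optimal when it diverges, and we do not treat $\varepsilon\to\infty$.

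## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Proposition 1

The function $k$ is a constant times the square of a function whose Fourier transform is supported in $[-1/2,1/2]$. Plancherel's identity gives $\int|k(t+\mathrm iv)|\,dt\le e^{|v|}$, so $|S(z)|\le e^{|\operatorname{Im}z|}$. Hence (3) is bounded by $\ell(e^\ell+1)\le e^{2\ell}=Q^{1/4}$, and $|T|\le A$.

Every user applies $\mathsf{RR}$ once, to a number in $[-1,1]$. The resulting likelihood ratios are at most $(1+\kappa)/(1-\kappa)=e^\varepsilon$. ∎

### A.2 Proof of Theorem 1

Condition 1 and Hölder's inequality give $\|H\|\le L^3$, $\|m(\beta)\|\le L$, $L^{-3}\le\|u\|\le L$, and

$$
\|m(\beta)-H(\beta-\beta^\star)\|\le L^4\|\beta-\beta^\star\|^{1+\nu}.
\tag{8}
$$

Put $\sigma=d/\kappa\ge1$, so that $\sigma^2/n_0\asymp\delta^2\le1$. Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ steps. By (2),

$$
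\mathbb E_{t-1}\xi_t=0,\qquad \|\xi_t\|\le2\sigma,\qquad
\mathbb E_{t-1}\xi_t\xi_t^\top=\frac d{\kappa^2}I-m(\beta_{t-1})m(\beta_{t-1})^\top.
\tag{9}
$$

Let $\beta_t'$ be the iterate before projection and let $\varpi_t=\beta_t'-\beta_t$. Put $\omega_t=(t+t_0)(t+t_0-1)$, so that $\omega_t(1-\mu\eta_t)=\omega_{t-1}$.

**Lemma 1.** A run with tilt $|b|\le L^{-2}$ satisfies

$$
\mathbb E\|\beta_t-\beta^\star-bu\|^2\le C\{\sigma^2/(t+1)+|b|^{2+2\nu}\}.
$$

If $b=0$, then also $\sum_{t\le n_0}\omega_t\mathbb E\|\varpi_t\|\le Cn_0\sigma^2$.

*Proof.* The point $\beta^\circ=\beta^\star+bu$ lies in $\mathcal B$. Let $r_0=(4L^5)^{-1/\nu}$. For a unit vector $v$ and $0\le r\le r_0$, (8) gives

$$
v^\top\{m(\beta^\circ+rv)-ba\}\ge\frac rL-2L^4r^{1+\nu}-C|b|^{1+\nu}\ge\frac r{2L}-C|b|^{1+\nu}.
$$

The left side is nondecreasing in $r$, by the form of $g_\beta$. It is therefore at least $\mu r-C|b|^{1+\nu}$ for all $0\le r\le L$. Thus, on $\mathcal B$,

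$$
(\beta-\beta^\circ)^\top\{m(\beta)-ba\}\ge\tfrac\mu2\|\beta-\beta^\circ\|^2-C|b|^{2+2\nu}.
$$

It follows that

$$
\mathbb E_{t-1}\|\beta_t'-\beta^\circ\|^2\le(1-\mu\eta_t)\|\beta_{t-1}-\beta^\circ\|^2+C\eta_t|b|^{2+2\nu}+4\eta_t^2\sigma^2.
$$

Projection does not increase the distance to $\beta^\circ$. Multiply by $\omega_t$ and sum, using $\omega_t\eta_t\le Ct$ and $\omega_t\eta_t^2\le C$. This proves the first claim.

The projection satisfies $\varpi_t^\top(\beta_t-y)\ge0$ for all $y\in\mathcal B$. When $\varpi_t\ne0$, take $y=\beta^\star+\varpi_t/(L\|\varpi_t\|)$ to obtain

$$
\|\beta_t'-\beta^\star\|^2\ge\|\beta_t-\beta^\star\|^2+2\|\varpi_t\|/L.
$$

Keeping the last term in the same summation proves the second claim. ∎

Lemma 1 gives the mean-square bound of Theorem 1. Since $\mu I\preceq H$ and $\eta_tH\preceq I/2$,

$$
\|\Phi_t\|\le\omega_t/\omega_{n_0},\qquad \|\eta_t\Phi_t\|\le Ct/n_0^2\quad(t\ge1).
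\tag{10}
$$

Let $r_t=m(\beta_{t-1})-H(\beta_{t-1}-\beta^\star)$. Unrolling (2) gives (4) with

$$
R=\Phi_0(\beta_0-\beta^\star)-\sum_t\Phi_t(\eta_tr_t+\varpi_t).
$$

By (8), (10) and Lemma 1,

$$
\mathbb E\|R\|\le\frac C{n_0^2}\Big\{1+\sum_{t\le n_0}t\,(\sigma^2/t)^{(1+\nu)/2}+n_0\sigma^2\Big\}\le C\delta^{1+\nu}.
$$

Inequality (10) gives $s_v^2\le Cd/N$. For $t\ge n_0/2$ we have $\eta_t\ge c/n_0$ and $\lambda_{\min}(\Phi_t)\ge\exp(-2L^3\sum_{s=t+1}^{n_0}\eta_s)\ge c$. Hence $s_v^2\ge cd/N$.

By (9), the martingale increments $v^\top\eta_t\Phi_t\xi_t/s_v$ are bounded by $C\sqrt{d/n}$. Their conditional variances sum to

$$
1-s_v^{-2}\sum_t\{v^\top\eta_t\Phi_tm(\beta_{t-1})\}^2.
$$

Since $\mathbb E\|m(\beta_{t-1})\|^2\le C\sigma^2/t$, the subtracted term has mean at most $Cd/n\to0$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) therefore applies. Finally, $\mathbb E\|R\|/s_v\le C\sqrt d\,\delta^\nu\to0$. ∎

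### A.3 Cancellation of the Nonlinear Term

Assume $\ell\ge1$ in this subsection. Then $d\ge e^{8\ell}$ and $\delta^\nu\le e^{-4\ell}$. Define the entire function

$$
G_x(z)=h^{-1-\nu}\int k(z-t)D_x(ht)\,dt.
$$

We have $|k(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-4}$. Condition 1(c) and Cauchy's estimates on unit discs give

$$
|G_x^{(j)}(z)|\le C(1+|\operatorname{Re}z|^2)e^{|\operatorname{Im}z|}\le Ce^{2|z|},\qquad j=0,1,2,3.
\tag{11}
$$

The identities $\int k(z-t)\,dt=1$ and $\int tk(z-t)\,dt=z$ hold for real $z$, and hence for all complex $z$. Fubini's theorem then yields

$$
\mathbb E\Big\{S\Big(z-\frac{Y-x^\top\beta^\star}h\Big)\,\Big|\,X=x\Big\}=F(x^\top\beta^\star\mid x)+f(x)hz+h^{1+\nu}G_x(z).
\tag{12}
$$

Put $z(x)=x^\top(\bar\beta+\mathrm i\check\beta-\beta^\star)/h$, and write $z^\flat=\operatorname{Re}z+\mathrm i[\operatorname{Im}z]_\ell$. The symbol $\mathbb E_X$ denotes integration over a fresh covariate only.

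**Lemma 2.** Let $w_1$ be a function that is independent of the untilted runs and satisfies $|w_1|\le\ell$. Then

$$
\mathbb E_X\big[w_1(X)\{G_X(z(X)^\flat)-G_X(0)\}\big]=O_p(1).
$$

*Proof.* Condition on $w_1$, and index the two untilted runs by a common local time. Define

$$
\zeta_t=-\frac{\eta_t\Phi_t}h\Big(\frac{1+\mathrm i}2\,\xi_t^{(1)}+\frac{1-\mathrm i}2\,\xi_t^{(2)}\Big),\qquad M_t(x)=\sum_{s\le t}x^\top\zeta_s,\qquad M=M_{n_0}.
$$

*Step 1: moments.* The runs are independent and the squared weights are $\pm\mathrm i/2$. The term $d\kappa^{-2}I$ of (9) therefore cancels from $\mathbb E_{t-1}(x^\top\zeta_t)^2$. For $x\in[-1,1]^d$ and $y\in\mathbb C^d$, (9), (10) and $n\ge d^2/\bar\varepsilon^2$ give

$$
h|x^\top\zeta_t|\le\frac{C\delta}{\sqrt d},\qquad
h^2\,\mathbb E_{t-1}|y^\top\zeta_t|^2\le\frac{C\|y\|^2\delta^2}{dn_0},\qquad
h^2|\mathbb E_{t-1}(x^\top\zeta_t)^2|\le\frac{Cd}{n_0^2}\le\frac{C\delta^2}{dn_0}.
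$$

These constants do not involve $C_1$. Fix $C_1$ so large that

$$
|x^\top\zeta_t|\le\tfrac18\sqrt{\ell/d}\le\tfrac18,\qquad
\mathbb E_{t-1}|y^\top\zeta_t|^2\le\frac{\|y\|^2\ell}{64\,dn_0},\qquad
|\mathbb E_{t-1}(x^\top\zeta_t)^2|\le\frac{\ell}{dn_0}.
\tag{13}
$$

Apply $e^r\le1+r+r^2$, valid for $|r|\le1$, to the increments of $\pm8\operatorname{Re}M_t$ and $\pm8\operatorname{Im}M_t$. Each of the four exponential moments is at most $e^\ell$. By Cauchy–Schwarz,

$$
\mathbb Ee^{4|M_t(x)|}\le2e^\ell.
\tag{14}
$$

*Step 2: expansion along the martingale.* By Taylor's formula and (11),

$$
G_x(M_t)-G_x(M_{t-1})=G_x'(M_{t-1})\,x^\top\zeta_t+\tfrac12G_x''(M_{t-1})(x^\top\zeta_t)^2+O\big(e^{2|M_{t-1}|}|x^\top\zeta_t|^3\big).
$$

Multiply by $w_1(x)$, integrate over $X$, and sum over $t$.

The first-order sum is the martingale $\sum_ty_t^\top\zeta_t$, where $y_t=\mathbb E_X\{w_1G_X'(M_{t-1})X\}$. Condition 1(b) gives $\|y_t\|^2\le L^2\mathbb E_X|w_1G_X'(M_{t-1})|^2$, so $\mathbb E\|y_t\|^2\le C\ell^2e^\ell$ by (11) and (14). By (13), the sum has second moment at most $C\ell^3e^\ell/d$.

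For the second-order sum, fix $x$ and center $(x^\top\zeta_t)^2$ at its conditional mean. The centered sum is a martingale. Since $\mathbb E_{t-1}|x^\top\zeta_t|^4\le\ell^2/(dn_0)$, its second moment is at most $C\ell^4e^\ell/d$. The conditional means contribute at most $C\ell^2e^{\ell/2}/d$ in $L^1$.

For each $x$, the third-order sum has mean at most $C\ell^{5/2}e^{\ell/2}/\sqrt d$. Altogether,

$$
\mathbb E\big|\mathbb E_X[w_1\{G_X(M)-G_X(0)\}]\big|\le C\ell^{5/2}e^{\ell/2}/\sqrt d\le C.
$$

*Step 3: clipping.* By (11),

$$
|G_x(M^\flat)-G_x(M)|\le Ce^{2|M|}\mathbf 1(|M|>\ell)\le Ce^{4|M|-2\ell}.
$$

By (14), replacing $M$ with $M^\flat$ costs at most $C\ell e^{-\ell}$ in $L^1$.

*Step 4: the remainders of the runs.* By Theorem 1, $z(x)$ and $M(x)$ are linear forms in $x$ whose coefficient vectors have norm $O_p(\sqrt\ell)$. These vectors differ by $O_p(\sqrt\ell\,\delta^\nu)$. By (11),

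$$
|G_x(z^\flat)-G_x(M^\flat)|\le Ce^\ell(1+|z|^2+|M|^2)\,|z-M|.
$$

Multiply by $|w_1|$ and use Condition 1(b). The cost of replacing $M^\flat$ with $z^\flat$ is $O_p(\ell^{5/2}e^\ell\delta^\nu)=O_p(1)$. ∎

### A.4 Proof of Theorem 2

Lemma 1 and the choice of $b$ give

$$
\|\widehat u-u\|=O_p(\delta^{\nu/(1+\nu)}),\qquad \|\widehat u\|=O_p(1).
\tag{15}
$$

Let $\Delta=\bar\beta-\beta^\star$. The decomposition in (5) holds with $R_n=a^\top\Delta-\mathbb E(T\mid\mathcal G)$. Using $m(\beta^\star)=0$, $Hu=a$ and (12), we find $-R_n=I_1+I_2+I_3$, where

$$
I_1=\mathbb E_X\big[(w-\widehat u^\top X)\{F(X^\top\beta^\star\mid X)-\tau\}\big],\qquad
I_2=\mathbb E_X\{(w-u^\top X)f(X)X\}^\top\Delta.
$$

If $\ell<1$, then $I_3=\mathbb E_X\{wD_X(X^\top\Delta)\}$. Otherwise, with $w_1=[w]_\ell$,

$$
I_3=\mathbb E_X\{(w-w_1)D_X(X^\top\Delta)\}+h^{1+\nu}\operatorname{Re}\mathbb E_X\{w_1G_X(z(X)^\flat)\}.
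$$

Since $Q\le\delta^{-2}$, every fixed power of $\delta$ with exponent greater than $1+\nu$ is $O(\widetilde\rho_n)$.

*The term $I_1$.* Condition 2 and $K\ge1$ give

$$
|w-\widehat u^\top X|\le\{|(\widehat u-u)^\top X|-K\}_+\le|(\widehat u-u)^\top X|^{6/\nu}.
$$

By Condition 1(b) and (15), $I_1=O_p(\delta^3)=O_p(\widetilde\rho_n)$.

*The term $I_2$.* Clipping gives $|w-u^\top X|\le|(\widehat u-u)^\top X|$. The vector multiplying $\Delta$ thus has norm at most $C\|\widehat u-u\|$. It depends only on the tilted runs, so it is independent of $\Delta$. By (4), (9) and (10), the projection of $\Delta$ on any fixed unit vector has mean absolute value at most $C(\sqrt{d/N}+\delta^{1+\nu})$. Therefore

$$
I_2=O_p\big\{\delta^{\nu/(1+\nu)}(\sqrt{d/N}+\delta^{1+\nu})\big\}=O_p(\chi^{1/4}N^{-1/2}+\widetilde\rho_n).
$$

Here we used $\sqrt{d/N}=\delta^{1/2}N^{-1/4}$ and $\nu/(1+\nu)\ge\nu/2$.

*The term $I_3$.* If $\ell<1$, then $|I_3|\le C\|\widehat u\|\|\Delta\|^{1+\nu}=O_p(\widetilde\rho_n)$.

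If $\ell\ge1$, use $|w-w_1|\le(\widehat u^\top X)^2/\ell$. The first part of $I_3$ is then $O_p(\delta^{1+\nu}/\ell)$. The second part is $O_p(h^{1+\nu})$, by Lemma 2 and the bound $|\mathbb E_Xw_1G_X(0)|\le C\|\widehat u\|$. Both parts are $O_p(\widetilde\rho_n)$. This proves (5).

*The rate.* The centered sum in (5) has variance at most $\sigma_n^2\le C(K+\chi^{1/4})^2/N$. Put

$$
\varphi=\sqrt N\rho_n=\sqrt\chi\,\{\log(e+\chi)\}^{-(1+\nu)/2}.
$$

Considering $\chi\le1$ and $\chi>1$ separately shows that

$$
\chi\le C(\varphi^2+\varphi^3).
\tag{16}
$$

Hence $\chi^{1/4}\le C(1+\varphi)$. Since $\rho_n\le\widetilde\rho_n$, (6) follows.

*The normal limit.* Suppose $\varphi=o(K)$. By (16), $\chi=o(K^3)=o(d^{3/2})$. It follows that $\chi^{1/4}=o(K)$ and $\delta^{2\nu}=\chi/d^2\to0$. Also $\delta^{-2\nu}=d^2/\chi\ge c\chi^{1/3}$, so $\widetilde\rho_n\asymp\rho_n$. Thus $\sigma_n\asymp K/\sqrt N$ and $R_n=o_p(\sigma_n)$.

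Given $\mathcal G$, the last $n_1$ reports are i.i.d. signs with mean $\kappa(a^\top\Delta-R_n)/A=o_p(1)$. Moreover $n_1\to\infty$, because $\delta\to0$. The Berry–Esseen theorem, applied conditionally, proves (7). Finally, $d^{2+2/\nu}=o(N)$ means $\chi\to0$, which gives $\varphi\to0$. ∎

### A.5 Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* The channel selects a uniform block $B$ of $s$ coordinates and applies randomized response on $K_B\ge2^s$ categories. With $\kappa_B=(e^\varepsilon-1)/(e^\varepsilon+K_B-1)$, this amounts to replacing the true category by a uniform one with probability $1-\kappa_B\ge e^{-\varepsilon}$. Given $B$, the decoded vector is a constant plus $d/(s\kappa_B)$ times the representative of the reported category.

For a uniform category, the coordinates of the representative are uncorrelated. The intercept has variance $1/4$. A slope is a uniform grid variable on $[-1,1]$, of variance at least $1/3$, times an independent factor with second moment at least $1/4$. Conditioning on $B$ and on the replacement event gives

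$$
u^\top\Omega_\varepsilon u\ge e^{-\varepsilon}\,\frac{d^2}{s^2}\,\frac{4^s}{(e^\varepsilon-1)^2}\,\frac{\mathbb E\|u_B\|^2}{12}.
$$

Now use $\mathbb E\|u_B\|^2=s\|u\|^2/d$ and $4^s/s\ge4$. ∎

*Proof of Corollary 1.* Take $w(x)=\widehat u^\top x$, omit (3), and set $A=\max(\tau,1-\tau)\|\widehat u\|_1+1/n$. Then $|T|\le A$.

For a fixed integer $j\ge5$, run this procedure with $L=j$ and $\lambda=1/j$. In Appendix A.4 we now have $I_1=0$, the same bound for $I_2$, and $I_3=O_p(\delta^{1+\nu})$. Hence $\sqrt n|R_n|+\|\widehat u-u\|+\|\Delta\|\to0$ in probability, uniformly over Condition 1 with $L=j$.

Choose $j_n\to\infty$ so slowly that, for large $n$, this sum exceeds $1/j_n$ with probability at most $1/j_n$ throughout the class with $L=j_n$. The classes increase with $L$, so each fixed distribution eventually belongs to them. Then $n_1/n\to1$ and $A\to\max(\tau,1-\tau)\|u\|_1$ in probability. The conditional Berry–Esseen argument completes the proof. ∎

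## Appendix B. Proof of the Lower Bound

Constants in B.1–B.4 depend only on $(\tau,\nu,\bar\varepsilon)$, and on $\gamma$ where indicated. The symbols $h$ and $T$ are redefined here.

### B.1 Reduction to One User

For a signed measure $P$, write $Pq_i(z)=\int q_i(z\mid o)P(do)$. Let $\mathsf M_P$ be the transcript law when the records have law $P$. Its density is $\prod_iPq_i$. Put $\bar q_i=(q_i-1)/(e^\varepsilon-1)$, so that $|\bar q_i|\le1$.

**Lemma 3.** For any two laws $P$ and $P'$,

$$
\operatorname{TV}(\mathsf M_P,\mathsf M_{P'})^2\le C\varepsilon^2\sum_{i=1}^n\mathbb E_{Z\sim\mathsf M_P}\{(P'-P)\bar q_i(Z)\}^2.
$$

*Proof.* We reproduce the argument of Jayram (2009). For a set $I$ of users, let $\phi_I=\prod_{i\in I}(P'q_i/Pq_i)^{1/2}$. This is a unit vector in $L^2(\mathsf M_P)$. Put $E(I)=\|\phi_I-1\|^2$. For disjoint sets, $E(I\cup I')=\|\phi_I-\phi_{I'}\|^2$. Hence any partition $I_1,\dots,I_r$ satisfies

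$$
\sum_{j\ne l}E(I_j\cup I_l)\le2r\sum_jE(I_j).
$$

For even $r$, average over perfect matchings of the blocks. Some matching merges them in pairs while multiplying $\sum_jE(I_j)$ by at most $r/(r-1)$.

Pad $n$ to a power of two with users having $q_i=1$, and iterate from singletons. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$,

$$
\operatorname{TV}(\mathsf M_P,\mathsf M_{P'})^2\le E(\{1,\dots,n\})\le4\sum_i\mathbb E(P'q_i/Pq_i-1)^2.
$$

Finally use $Pq_i\ge e^{-\varepsilon}$ and $e^\varepsilon-1\le C\varepsilon$. ∎

### B.2 The Slopes Cannot Be Localized

Assume $p\ge1$. Let $W$ be uniform on $\{-1,1\}^p$, and put $\varsigma^2=p/N$, so that $\varsigma\sqrt p\le1$.

Let $U_0$ be a shift of a variable with density $(2/\pi)(1+t^2)^{-2}$. Let $U$ be the sum of $U_0$ and an independent $\mathcal N(0,p\varsigma^2)$ variable, both independent of $W$. Choose the shift so that $U$ has $\tau$-quantile zero. By Chebyshev's inequality the shift is bounded.

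Write $F_0$ and $f_0$ for the distribution function and density of $U$. Then $f_0(t)\ge c(1+t^2)^{-2}$. The densities of $U_0$ and $U$ are bounded, and their derivatives are bounded in both $L^1$ and $L^\infty$.

Let $P_{0,v}$ be the law of $(X,W^\top v+U)$. Draw $V$ uniformly from $[-\varsigma,\varsigma]^p$, and let $Z$ be the transcript under $P_{0,V}$.

**Lemma 4.** There is $c_1>0$ such that every $V'$ generated from $Z$ and independent randomness satisfies

$$
\Pr(\|V-V'\|\le c_1\varsigma\sqrt p)\le e^{-p}.
$$

*Proof.* For $y\in\mathbb R^p$, let $\widetilde P_y$ be the law of $(X,W^\top y+U_0)$. Let $\mathbb E_v$ denote expectation over $y\sim\mathcal N(v,\varsigma^2I)$. Since $\|W\|^2=p$, we have exactly $P_{0,v}=\mathbb E_v\widetilde P_y$.

Fix $z$ and $i$. The function $\Psi(y)=\widetilde P_yq_i(z)$ is at least $e^{-\varepsilon}$. It is $C\varepsilon$-Lipschitz, because

$$
\|\widetilde P_y-\widetilde P_{y'}\|_1\le C\,\mathbb E|W^\top(y-y')|\le C\|y-y'\|.
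$$

The Gaussian Poincaré inequality gives $\operatorname{Var}_v\Psi\le C\varepsilon^2\varsigma^2$. A second-order expansion of the logarithm about $\mathbb E_v\Psi$ then gives

$$
\mathbb E_v\log\Psi\ge\log P_{0,v}q_i(z)-C\varepsilon^2\varsigma^2.
$$

Define the probability density $r(z)=\mathbb E_0\prod_i\widetilde P_yq_i(z)$. A change of measure and Jensen's inequality yield

$$
\log r(z)\ge\sum_i\mathbb E_v\log\widetilde P_yq_i(z)-\frac{\|v\|^2}{2\varsigma^2}
\ge\log\prod_iP_{0,v}q_i(z)-CN\varsigma^2-\frac p2.
$$

Thus $\prod_iP_{0,v}q_i(z)\le e^{Cp}r(z)$ for every $z$ and every $v$ in the cube. The joint law of $(V,Z)$ is therefore at most $e^{Cp}$ times a law under which $V$ is uniform and independent of $Z$.

A ball of radius $c_1\varsigma\sqrt p$ has prior mass at most $(\pi ec_1^2/2)^{p/2}$. Taking $c_1$ small proves the lemma. ∎

### B.3 A Perturbation That No Report Detects

Let $\psi(t)=\int\cos(\omega t)\vartheta(\omega)\,d\omega$, where $\vartheta$ is a smooth probability density supported in $[1/4,1/2]$. Then $\psi$ is a Schwartz function and $\psi(0)=1$.

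Let $1\le\Lambda\le p$ and $h^2=p\varsigma^2/\Lambda$, so that $\varsigma\le h\le1$. Put $\psi_v(W,t)=\psi'(t-W^\top v/h)$. Inner products and norms below are taken with respect to the law of $W$ times Lebesgue measure.

**Lemma 5.** For every function $q_Z(W,t)$ that is determined by $Z$ and bounded by one,

$$
\mathbb E\langle q_Z,\psi_V\rangle^2\le Ce^{-c\Lambda}.
$$

*Proof.* By Plancherel's identity,

$$
\Gamma(v,v'):=\langle\psi_v,\psi_{v'}\rangle=\frac1{2\pi}\int|\widehat{\psi'}(\omega)|^2\prod_{l=1}^p\cos\frac{\omega(v_l-v_l')}h\,d\omega.
$$

On the support of the integrand, $|\omega|\ge1/4$ and each cosine has argument in $[-1,1]$. There $0\le\cos t\le e^{-t^2/2}$, so

$$
0\le\Gamma(v,v')\le C\exp\{-\|v-v'\|^2/(32h^2)\}.
$$

Let $\pi_Z$ be the posterior law of $V$, and let $J_Z=\iint\Gamma^2\,d\pi_Z\,d\pi_Z$. Apply Lemma 4 to a posterior draw $V'$. Since $\Lambda\le p$,

$$
\mathbb EJ_Z\le C(e^{-c_1^2\Lambda/16}+e^{-p})\le Ce^{-c_2\Lambda}.
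$$

For a function $\phi$ with $\int\phi^2d\pi_Z\le1$, put $\Upsilon=\int\phi(v)\psi_v\,d\pi_Z(v)$. Cauchy–Schwarz gives $\|\Upsilon\|_2^2\le J_Z^{1/2}$. Since $\|v\|/h\le\sqrt\Lambda$, we also have $\|t\Upsilon\|_1\le C\sqrt\Lambda$. Splitting the integral at $|t|=T$ gives

$$
|\langle q_Z,\Upsilon\rangle|\le\|\Upsilon\|_1\le\sqrt{2T}\,J_Z^{1/4}+C\sqrt\Lambda/T.
$$

Take the supremum over $\phi$ and square:

$$
\int\langle q_Z,\psi_v\rangle^2d\pi_Z(v)\le4TJ_Z^{1/2}+C\Lambda/T^2.
$$

Choose $T=e^{c_2\Lambda/6}$ and take expectations. ∎

### B.4 Proof of Theorem 3

*The alternatives.* Under $P_{1,v}$, keep the law of $X$ and give $Y-W^\top v$ the conditional distribution function

$$
F_0(t)-c_3X_jh^{1+\nu}\psi(t/h).
$$

Since $h\le1$, we have $h^\nu|\psi'(t/h)|\le C(1+t^2)^{-2}$. For small $c_3$, the corresponding density therefore lies between $f_0/2$ and $3f_0/2$. Its $\nu$-Hölder constant is bounded.

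Let $t_\pm$ be the $\tau$-quantiles of this law when $X_j=\pm1$. Its distribution function equals $\tau\mp c_3h^{1+\nu}$ at zero. Decreasing $c_3$ if necessary, we obtain $ch^{1+\nu}\le\pm t_\pm\le1$.

The conditional quantile of $Y$ is $W^\top v+t_{X_j}$. It is linear in $X$, because $X_j$ takes at most two values. Its $j$th coefficient exceeds the one under $P_{0,v}$ by $t_+$ if $j=0$, and by $(t_+-t_-)/2$ otherwise. This gap is at least $ch^{1+\nu}$ and does not depend on $v$.

Both families lie in $\mathcal P(L,K)$ when $L_0$ is large. Indeed, $\|\beta^\star\|\le2$ gives Condition 1(a), Khintchine's inequality gives (b), and the Hölder bound gives (c). The function $f$ depends only on $X_j$ and is bounded above and below, which gives (d). Finally, $X_j/f(X)$ is linear in $X$ and $\mathbb E(XX_j)=e_j$. Hence $u^\top X=X_j/f(X)$, which is bounded.

*Indistinguishability.* A change of variables gives

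$$
(P_{1,v}-P_{0,v})\bar q_i(Z)=-c_3h^{1+\nu}\langle q_{i,Z},\psi_v\rangle,\qquad q_{i,Z}(W,t)=X_j\,\bar q_i(Z\mid X,ht).
$$

Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $(V,Z)$ under the two families. Jensen's inequality and Lemmas 3 and 5 give

$$
\operatorname{TV}(\mathbb P_0,\mathbb P_1)^2\le CNh^{2+2\nu}e^{-c\Lambda}\le C\chi e^{-c\Lambda}.
$$

Take $\Lambda=C_\gamma\log(e+\chi)$, with $C_\gamma\ge1$ so large that the right side is at most $\gamma^2$. Since $\chi\le d^2$, the requirement $\Lambda\le p$ holds for all $d\ge d_\gamma$, where $d_\gamma$ is a constant. For such $d$, the gap is at least $c_\gamma\rho_n$.

*The parametric term.* For any $d$, take an error variable with a shifted density $(2/\pi)(1+t^2)^{-2}$ and $\tau$-quantile zero. Compare the location models with coefficient vectors $0$ and $c_\gamma N^{-1/2}e_j$. Their $L^1$ distance is at most $Cc_\gamma N^{-1/2}$. By Lemma 3, their transcript laws are within total variation $\gamma$ when $c_\gamma$ is small. If $d<d_\gamma$, then $\rho_n\le d_\gamma N^{-1/2}$, so this pair also covers the term $\rho_n$.

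*Conclusion.* In every case we have two joint laws of $(V,Z)$ within total variation $\gamma$, with $V$ constant for the parametric pair. Their targets $\theta_0(V)$ and $\theta_1(V)$ differ by at least a constant multiple of $N^{-1/2}+\rho_n$.

No estimate is within less than half this gap of both targets. The two error probabilities therefore sum to at least $1-\gamma$. An interval with coverage $1-\alpha$ contains both targets with $\mathbb P_0$-probability at least $1-2\alpha-\gamma$. Passing from the average over $V$ to a suitable value of $V$ proves both claims. ∎

### B.5 Proof of Corollary 2

If $N\ge d^{2+c_0}$, then $\delta^{-2\nu}\ge d^{c_0\nu}\ge\chi^{c_0\nu/2}$. Hence $\widetilde\rho_n\asymp\rho_n$, and (i) follows from (6) and Theorem 3.

In (ii), necessity follows from Theorem 3. Conversely, if $\rho_n=O(K/\sqrt N)$, then (16) gives $\chi=O(d^{3/2})$. As in Appendix A.4, this implies $\widetilde\rho_n\asymp\rho_n$, and (6) gives the rate $K/\sqrt N$.

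For bounded $K$, the condition is equivalent to $\chi=O(1)$. For $K=L\sqrt d$ and $\nu=1$, it reads $\sqrt\chi/\log(e+\chi)=O(\sqrt d)$, which is equivalent to $d^4/N=O\{d\log^2(ed)\}$. ∎
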